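# The Exact Sample Complexity of Coarse-Grained $\mathcal H_\infty$ Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy samples are needed to identify a stable linear system in the $\mathcal H_\infty$-norm with $\ell_p$-bounded inputs. Tu, Boczar, Packard and Recht gave upper bounds for this problem, and a lower bound for finite impulse responses under fixed inputs. We first lower their sample requirements, in the amplitude-constrained case by as much as a factor of the filter length. We show that the new bounds are optimal up to absolute constants for infinite impulse responses, even when inputs and experiment lengths are chosen by feedback. We then find the exact leading constant, for every $p\in[1,\infty]$, in the long-memory, noise-dominated regime. This includes coarse models, whose relative error does not vanish. A deterministic open-loop design attains the constant.

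## 1 Introduction

A robust controller is designed from a nominal model and a bound on that model's error. When both come from data, each reduction in the error bound is paid for in time on the plant. How much time does a given bound require?

Tu, Boczar, Packard and Recht [19] studied this question by fitting a finite impulse response (FIR) filter to a stable plant by least squares. Their lower bound matches their estimation error in order, provided that the plant is an FIR filter, the inputs are fixed beforehand, and each experiment has a prescribed length. It does not say whether their filter length, their number of experiments, or their total time is necessary for the original plant.

In this work we solve the problem for the class of plants that their upper bounds address. Shorter filters suffice, and their requirement of $4r$ experiments for a filter of length $r$ can be replaced by two. Beyond these savings there is a sharp threshold in the total time, which feedback cannot move.

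### 1.1 Sample complexity bounds for stable plants

A *system* is $G(z)=\sum_{k\ge0}g_kz^{-k}$ with real, summable coefficients. Capital letters denote transfer functions and lower-case letters their coefficients. Fix $p\in[1,\infty]$ and put
$$\nu:=2/\max(p,2).$$
An *experiment* of length $T$ starts the plant at rest, applies $u\in\mathbb R^T$ with $\|u\|_p\le1$, and records
$$y_t=(g*u)_t+\sigma\xi_t,\qquad 0\le t<T.$$
All noise variables $\xi_t$ are independent $N(0,1)$.

A *strategy* with budget $N$ runs experiments of total length at most $N$ and returns a system $\widehat G$. It may be randomized, and it may choose every input sample and every reset using all earlier outputs. It is *$(\varepsilon,\delta)$-accurate* on a class if $\Pr_G(\|\widehat G-G\|_\infty>\varepsilon)\le\delta$ for every $G$ in the class.

As in [19], the prior knowledge is a bound on $\|G(\gamma z)\|_\infty$ for some $\gamma\in(0,1)$. Write
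$$\|G\|_{(\gamma)}:=\sup_{|z|>\gamma}|G(z)|,\qquad \mathcal B:=\{G:\|G\|_{(\gamma)}\le M\}.$$
Let $N^\star(\varepsilon,\delta)$ be the least budget of a strategy that is $(\varepsilon,\delta)$-accurate on $\mathcal B$. We assume $M\ge2\varepsilon$ throughout. The letters $c,C$ denote positive absolute constants.

**Definition (Effective length).** Let
$$n=n(\varepsilon):=\left\lceil\frac{\log(M/\varepsilon)}{\log(1/\gamma)}\right\rceil,$$
the least integer with $M\gamma^n\le\varepsilon$.

The corresponding length in [19] is the larger quantity $\frac1{1-\gamma}\log\frac{M}{\varepsilon(1-\gamma)}$.

**Theorem 1.1 (Main result, upper bound).** *Let $r\ge n(\varepsilon/2)$ and $\delta\in(0,1)$. Let $m\ge2$ be even, with*
$$m\ge 88\,\frac{\sigma^2r^\nu}{\varepsilon^2}\log\frac{32r}{\delta}.$$
*There are $m$ deterministic inputs of length $2r$ and a linear length-$r$ FIR estimator that are $(\varepsilon,\delta)$-accurate on $\mathcal B$.*

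**Theorem 1.2 (Main result, optimality under feedback).** *For all $\delta\le1/8$,*
$$c\left(n+\frac{\sigma^2n^{1+\nu}}{\varepsilon^2}\log\frac n\delta\right)\le N^\star(\varepsilon,\delta)\le C\left(n+\frac{\sigma^2n^{1+\nu}}{\varepsilon^2}\log\frac n\delta\right).$$

For comparison, take $G(z)=(1-\rho)/(1-\rho z^{-1})$, which lies in $\mathcal B$ for $M=2$ and $\gamma=(1+\rho)/2$. Fix $\sigma,\varepsilon,\delta$ and let $\tau=1/(1-\rho)$ grow. The prescribed numbers of timesteps have the following orders.

| Constraint | Theorems 1.1 and 1.2 of [19] | Theorem 1.1 here |
|---|---|---|
| $p=2$ | $\tau^2\log^3\tau$ | $\tau^2\log\tau$ |
| $p=\infty$ | $\tau^2\log^2\tau$ | $\tau\log\tau$ |

The exact constant is the value of a convex program.

**Definition (Information rate).** The *profile* of $u\in\mathbb R^T$ is the sequence $w_k(u):=\sum_{0\le t<T-k}u_t^2$, $k\ge0$. Set
$$Q(h):=\sup_{T\ge1}\ \sup_{u\in\mathbb R^T,\ \|u\|_p\le1}\frac1T\sum_kw_k(u)h_k^2,\qquad J:=\min\{Q(h):H\in\mathcal B,\ H(1)\ge\varepsilon\}.$$

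For $p=\infty$ we have $Q(h)=\sum_kh_k^2$. For $p\le2$ we have $Q(h)=\sup_TT^{-1}\sum_{k<T}h_k^2$.

**Theorem 1.3 (Main result, exact sample complexity).** *Fix $p\in[1,\infty]$ and $\delta\in(0,1)$. Let $(M,\gamma,\varepsilon,\sigma)$ vary in any way such that $n\to\infty$ and $\sigma^2n^\nu\log n/\varepsilon^2\to\infty$. Then*
$$N^\star(\varepsilon,\delta)=(1+o(1))\,\frac{\sigma^2\log n}{J}.\tag{1.1}$$
*A deterministic open-loop design and a linear FIR estimator attain this. If also $M/\varepsilon\to\infty$, then*
$$N^\star(\varepsilon,\delta)=(\kappa_p+o(1))\,\frac{\sigma^2n^{1+\nu}\log n}{\varepsilon^2},\tag{1.2}$$
*where $\kappa_p=1$ for $p\in[1,2]$ and for $p=\infty$. For $2<p<\infty$, $\kappa_p$ is given by (A.1).*

The second hypothesis says that the noise term dominates in Theorem 1.2. It follows from the first whenever $\sigma/\varepsilon$ is bounded below. Since (1.1) does not depend on $\delta$, the best worst-case success probability jumps from $0$ to $1$ at this budget.

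Our last result concerns the FIR problem in Theorem 1.3 of [19]. That paper introduced the design value
$$D_p(T,r):=\min_{u\in\mathbb R^T,\ \|u\|_p\le1}\ \sum_{k<r}\frac1{w_k(u)}.$$
Let $\mathcal R$ be the minimax value of $\mathbb E\|\widehat G-G\|_\infty$ over real length-$r$ filters, for feedback strategies that run $m$ experiments of length $T$.

**Theorem 1.4 (Main result, exact FIR risk).** *Let $r\to\infty$, with any $T\ge2r$ and $m\ge1$. Then*
$$\mathcal R\ge(1-o(1))\,\sigma\sqrt{\frac{D_p(T,r)\log r}{m}}.$$
*If $p\le2$, or if $m\to\infty$ at any rate, deterministic inputs attain this bound up to a factor $1+o(1)$.*

For $T=2r$ the risk is thus asymptotic to $\sigma\sqrt{r\log r/m}$ when $p\le2$, and to $\sigma\sqrt{\log2\cdot\log r/m}$ when $p=\infty$ and $m\to\infty$. The leading constants of the upper and lower bounds in [19] differ by a factor of $64$ at $p=2$.

## 2 Related Work

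### 2.1 Identification of transfer functions

The closest work is [19], from which we take the model and the design criterion $D_p$. Goldenshluger [8] earlier obtained minimax rates for decaying impulse responses, with loss measured on the coefficients. Lee and Zhang [12] extend the sinusoidal design and length condition of [19] to autoregressive models. Tsiamis et al. [18] prove $\mathcal H_\infty$ rates for Lipschitz frequency responses.

Least squares with random inputs is well conditioned after nearly linearly many samples [4, 13]. It is therefore not surprising that the quadratic cost in [19] can be avoided. Theorem 1.1 is itself a short combination of classical tools, and the main contributions here are the matching lower bound and the exact constants.

### 2.2 Adaptive experiments

For $p=2$, Tu, Boczar and Recht [20] prove an adaptive lower bound of order $\sigma\sqrt{r/m}$ for estimating the norm of an FIR filter. It applies to identification as well, but lacks the factor $\sqrt{\log r}$. Active design for state-space models is studied in [3, 21].

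Adaptation is known not to help in many linear problems with worst-case error or Gaussian priors [16]. Neither setting directly covers stochastic noise on $\mathcal B$ with $M/\varepsilon$ bounded. In nonparametric regression, Bull [2] gives adaptive sup-norm lower bounds that lose a logarithm. Paquier et al. [14] obtain the sharp logarithm for sequential minimization.

### 2.3 Exact constants in the supremum norm

Korostelev [11] found the exact sup-norm constant for Hölder regression, and Golubev, Levit and Tsybakov [9] treated analytic functions in white noise. Donoho [5] connected such constants to optimal recovery, and our choice of estimator by duality follows his idea. In those problems the design is given. Here it must be optimized, realized by admissible inputs, and compared with all feedback strategies. For random polynomials with $\pm1$ coefficients, the sharp size $\sqrt{r\log r}$ is due to Halász [10].

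### 2.4 Complementary sequences and approximation

Golay pairs [7] were applied to impulse response measurement by Foster [6]. Combining them with Hadamard matrices is a standard way to build complementary sets [17]. The taper in Lemma 4.1 is Babenko's [1].

## 3 Identification with $\ell_p$-Constrained Inputs

We start with some properties of $Q$. Its square root is a norm, monotone in each $|h_k|$. An admissible input has energy at most $T^{1-\nu}$, so
$$Q(h)\le\sup_TT^{-\nu}\sum_{k<T}h_k^2.\tag{3.1}$$
There is an admissible input of length $2r$ with energy $r^{1-\nu}$ in its first $r$ samples. It has $w_k(u)/(2r)=r^{-\nu}/2$ for $k<r$, so
$$\sum_{k<r}h_k^2\le2r^\nu Q(h).\tag{3.2}$$
Cauchy's estimate gives $|h_k|\le M\gamma^k$ on $\mathcal B$. Hence $\mathcal B$ is compact in $\ell_1$, and the minimum defining $J$ is attained. We write $h_{<\ell}$ for $h$ with all coordinates $k\ge\ell$ set to zero.

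Section 3.1 bounds the noise and Section 3.2 constructs the inputs. Sections 3.3 and 3.4 prove the upper and lower bounds. They use three deterministic lemmas from Section 4, whose proofs need only the facts above.

To prove Theorem 1.3 we may pass to subsequences. We therefore assume there that $M/\varepsilon$ is either bounded or tends to infinity.

### 3.1 Sharp concentration of the error polynomial

**Lemma 3.1.** *Let $E(z)=\sum_{k<r}e_kz^{-k}$, where the $e_k\sim N(0,v_k)$ are independent and $\sum_kv_k\le v$.*

*(a) With probability at least $1-\delta$, $\|E\|_\infty\le\sqrt{11v\log(32r/\delta)}$.*

*(b) Suppose also that $\max_kv_k\le v/\sqrt r$. As $r\to\infty$, we have $\mathbb E\|E\|_\infty\le(1+o(1))\sqrt{v\log r}$, and with probability tending to one,*
$$\|E\|_\infty\le\big(1+(\log r)^{-1/2}\big)\sqrt{v\log r}.$$

*Proof.* Let $Z$ be the maximum of $\operatorname{Re}(e^{-i\phi}E(e^{i\omega}))$ over $K$ equally spaced frequencies $\omega$ and $K'$ equally spaced phases $\phi$. Bernstein's inequality $\|E'\|_\infty\le r\|E\|_\infty$ gives
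$$Z\ge(1-\pi r/K)\cos(\pi/K')\,\|E\|_\infty.$$
Each variable in the maximum has variance at most $v$. A union bound with $K=8r$ and $K'=4$ proves (a).

For (b), take $K'=\lceil\log r\rceil$ and $K=rK'$. The variance at $(\omega,\phi)$ is
$$\sum_kv_k\cos^2(k\omega+\phi)\le\frac v2+\frac12\Big|\sum_kv_ke^{2ik\omega}\Big|.$$
By Parseval's identity, the last sum has mean square $\sum_kv_k^2\le v^2/\sqrt r$ over the grid. It therefore exceeds $v/\log r$ in modulus at only $O(\sqrt r\log^3r)$ frequencies. Using the variance bound $v$ at those frequencies, we obtain
$$\Pr\big(Z>t\sqrt{v\log r}\big)\le C\log^4r\left(r^{1-t^2/(1+1/\log r)}+r^{(1-t^2)/2}\right).$$
The right side tends to zero at $t_0=1+\frac12(\log r)^{-1/2}$, and so does its integral over $t\ge t_0$. The discretization costs a factor $1+O(1/\log r)$. ∎

### 3.2 Design of experiments

We say that a deterministic design *delivers precision* $(W_k)$ if it yields linear statistics $\widehat g_k$ that, for every plant, are independent Gaussians with means $g_k$ and variances at most $\sigma^2/W_k$. Lags with $W_k=0$ are omitted. Precisions of separate designs add, by inverse-variance weighting.

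**Lemma 3.2.** *Let $L,B$ be powers of two, let $K\le B$, and let $T\ge KL$. Suppose that the vector equal to $\sqrt{e_j/L}$ on the block $[jL,(j+1)L)$, for $0\le j<K$, has $\ell_p$-norm at most one. Then $2B$ experiments of length $T$ deliver precision*
$$W_k=2B\sum_{j:\ (j+1)L+k\le T}e_j.$$

*Proof.* Start from the pair $(1),(1)$ and repeatedly replace $a,b$ by the concatenations $(a,b),(a,-b)$. By the parallelogram law, this gives $a^1,a^2\in\{\pm1\}^L$ with $|A^1|^2+|A^2|^2=2L$ on the unit circle. Equivalently, with zero padding,
$$\sum_{b=1}^2\sum_ta^b_ta^b_{t+l}=2L\cdot\mathbf 1_{l=0}.\tag{3.3}$$

Let $(\chi_{ij})$ be a Hadamard matrix of order $B$. In experiment $(i,b)$, apply $\chi_{ij}\sqrt{e_j/L}\,a^b$ on block $j$, and zero after the last block. Form
$$\tilde y^{j,b}:=B^{-1/2}\sum_i\chi_{ij}\,y^{i,b}.$$
By orthogonality, this is the response to $\sqrt{Be_j/L}\,a^b$ placed on block $j$ alone, plus white noise of variance $\sigma^2$. These noises are independent over $(j,b)$.

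For $(j+1)L+k\le T$, compute
$$\sum_b\sum_{t<L}a^b_t\,\tilde y^{j,b}_{jL+k+t}.$$
By (3.3), these statistics have means $2L\sqrt{Be_j/L}\,g_k$, have variance $2L\sigma^2$, and are independent over $(j,k)$. Each contributes precision $2Be_j$ to lag $k$. ∎

The tail of the impulse response introduces no bias in this construction. We use it next to realize any mixture of profiles. Let $\mathcal W_\ell\subset\mathbb R^\ell$ be the convex hull of the vectors $(w_k(u)/T)_{k<\ell}$, over all $T$ and all admissible $u\in\mathbb R^T$. Then
$$Q(h_{<\ell})=\sup_{w\in\mathcal W_\ell}\sum_{k<\ell}w_kh_k^2.$$

**Lemma 3.3.** *For each $\eta>0$ there is $C_\eta$, depending only on $\eta$, with the following property. For every $\ell$, every $w\in\mathcal W_\ell$ and every real $N>0$, some design of total length at most $(1+\eta)N+C_\eta\ell$ delivers precision $Nw$.*

*Proof.* If $p\le2$, then $w$ is nonincreasing and $\sum_kw_k\le1$. Run impulse experiments of length at most $\ell$, exactly $\lceil Nw_k\rceil$ of which are longer than $k$. Their total length is at most $N+\ell$.

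Let $p>2$. Regard $Nw$ as the total profile of finitely many inputs with real multiplicities and total length $N$. Fix a power of two $B$ with $(1+1/B)(1+4/B)\le1+\eta$. We modify this collection in three steps.

First, cut each input into consecutive pieces of length $B\ell$, the last possibly shorter. Append $\ell$ zeros to every piece but the last, and treat the pieces as separate inputs. The total profile does not decrease at any lag $k<\ell$. The total length grows by a factor of at most $1+1/B$, and every length is now at most $(B+1)\ell$.

Second, for an input of length $T$, let $L\ge1$ be the least power of two with $L\ge T/B$. Put $K=\lceil T/L\rceil\le B$, and let $e_j$ be the energy of the input on block $j$. By Jensen's inequality, these energies satisfy the hypothesis of Lemma 3.2. Extend the length to
$$T'=(K+1)L-1\le T+2(L-1)\le(1+4/B)T.$$
If block $j$ contains a time $t<T-k$, then $(j+1)L+k\le T'$. So the precision per experiment in Lemma 3.2 is at least $w_k(u)$.

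Third, merge all inputs with the same $(K,L)$ by averaging their energy vectors, weighted by multiplicity. The admissible energy vectors form a convex set, and the precision is linear in them. Round each merged multiplicity up to a multiple of $2B$ and apply Lemma 3.2. Since $K\le B$ and $L$ ranges over powers of two not exceeding $4\ell$, rounding costs at most $16B^2(B+1)\ell$ timesteps. ∎

### 3.3 Proofs of the upper bounds

**Proof of Theorem 1.1.** For $p\le2$, use $m$ impulses. For $p>2$, use $m/2$ copies of Lemma 3.2 with $B=K=1$, $r/2<L\le r$ and $e_0=L^{1-\nu}$. In both cases every lag $k<r$ has precision at least $mr^{1-\nu}/2$. Set
$$\widehat G(z)=\sum_{k<r}\big(1-\gamma^{2(r-k)}\big)\,\widehat g_kz^{-k}.$$
By Lemma 4.1, the bias is at most $M\gamma^r\le\varepsilon/2$. Lemma 3.1(a), with $v=2\sigma^2r^\nu/m$, bounds the noise by $\varepsilon/2$ with probability at least $1-\delta$. ∎

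Since $\gamma^n\le1/2$, we have $n(\varepsilon/2)\le2n$. The upper bound in Theorem 1.2 follows.

**Proof of the upper bound in (1.1).** We use the minimax theorem [15] twice. It allows infimum and supremum to be exchanged for a continuous convex–concave function on a product of convex sets, one of which is compact.

Put $N_0=\sigma^2\log n/J$. By Lemma 4.2, $N_0/n\to\infty$. Let
$$\ell=n(\eta\varepsilon)\le n\big(1+\lceil\log_2(1/\eta)\rceil\big),$$
where $\eta\to0$ so slowly that $\eta\ge(\log n)^{-1/4}$ and $C_\eta\ell=o(N_0)$. Put $\varepsilon'=(1-2\eta)\varepsilon$.

*The design.* Lemma 4.3(a) gives
$$\min\{Q(h_{<\ell}):H\in\mathcal B,\ H(1)\ge\varepsilon'\}\ge(1-o(1))J.$$
By the minimax theorem, there are $w\in\mathcal W_\ell$ and $N_1\le(1+o(1))N_0$ such that
$$N_1\sum_{k<\ell}w_kh_k^2>\sigma^2\log n\quad\text{whenever }H\in\mathcal B,\ H(1)\ge\varepsilon'.\tag{3.4}$$
The constant vector $\ell^{-\nu}/2$ also lies in $\mathcal W_\ell$. By Lemma 3.3, $(1+o(1))N_0$ timesteps therefore deliver precision
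$$W_k:=N_1w_k+\eta N_0\ell^{-\nu}/2,\qquad k<\ell.$$

*The estimator.* For $\lambda\in\mathbb R^\ell$, extended by zero, let $\widehat G=\sum_k\lambda_k\widehat g_kz^{-k}$, and define
$$b(\lambda)=\max_{H\in\mathcal B}\sum_{k\ge0}(1-\lambda_k)h_k,\qquad v(\lambda)=\sigma^2\sum_{k<\ell}\frac{\lambda_k^2}{W_k}.$$
If $G\in\mathcal B$, then the sequence $g_k\cos(k\omega+\phi)$ also defines an element of $\mathcal B$, since it averages two rotations of $G$. Taking the supremum over $\omega$ and $\phi$ gives $\|G-\mathbb E\widehat G\|_\infty\le b(\lambda)$.

Apply the minimax theorem to
$$H(1)-\sum_{k<\ell}\lambda_k(h_k-x_k),$$
maximizing over $H\in\mathcal B$ and over $x\in\mathbb R^\ell$ with $\sum_kW_kx_k^2\le\sigma^2\log n$. This yields
$$\inf_\lambda\Big[b(\lambda)+\sqrt{v(\lambda)\log n}\Big]=\max\Big\{H(1):H\in\mathcal B,\ \sum_{k<\ell}W_kh_k^2\le\sigma^2\log n\Big\}.$$
By (3.4), the right side is less than $\varepsilon'$. Fix $\lambda$ for which the bracket is at most $\varepsilon'$.

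*The noise.* Put $v=v(\lambda)+\eta^2\varepsilon^2/\log n$. Testing $b(\lambda)$ on $\pm M\gamma^kz^{-k}$ gives $|1-\lambda_k|M\gamma^k\le\varepsilon$. For $k<\ell$ we have $M\gamma^k>\eta\varepsilon$, so $|\lambda_k|\le2/\eta$. By Lemma 4.2, for large $n$,
$$\frac{\sigma^2\lambda_k^2}{W_k}\le\frac{8\ell^\nu J}{\eta^3\log n}\le\frac{C\ell}{\eta^5n^2}\,v\le\frac v{\sqrt\ell}.$$
Lemma 3.1(b) applies, and $(1+(\log\ell)^{-1/2})\sqrt{\log\ell}\le(1+\eta)\sqrt{\log n}$ for large $n$. So, with probability tending to one uniformly over $\mathcal B$,
$$\|\widehat G-G\|_\infty\le b(\lambda)+(1+\eta)\sqrt{v\log n}\le(1+\eta)(\varepsilon'+\eta\varepsilon)\le\varepsilon.\qquad∎$$

**Proof of the upper bound in Theorem 1.4.** Write $D=D_p(T,r)$. Let $u^*$ be a minimizer, taken to be an impulse if $p\le2$, and let $w^*$ be its profile. Decreasing rearrangement can only increase a profile, so we may take $|u^*_t|$ nonincreasing. Since $T\ge2r$, we have $w_0^*/2\le w_k^*\le w_0^*$ for $k<r$. Hence
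$$1/w_k^*\le2D/r.\tag{3.5}$$

For $p\le2$, impulses deliver precision $mw^*$. For $p>2$, choose powers of two $B\to\infty$ with $B=o(m)$ and $B\le T$. Let $L$ be the least power of two with $L\ge T/B$. Apply Lemma 3.2, $\lfloor m/(2B)\rfloor$ times, to the energies of $u^*$ on its first $\lfloor T/L\rfloor$ blocks.

The blocks counted at lag $k<r$ cover at least the first $T-k-L\ge(1-4/B)(T-k)$ samples. The precision is therefore at least $(1-o(1))mw_k^*$. Apply Lemma 3.1(b) to the error of $\sum_{k<r}\widehat g_kz^{-k}$, using (3.5) and $v=(1+o(1))\sigma^2D/m$. ∎

### 3.4 Proofs of the lower bounds

The hard instances in [19] have a single resonance at an unknown frequency. A feedback strategy can shortlist frequencies and then concentrate its energy on them. We instead use many resonances, at low density, and study the effect of adding one more. The change of measure is a finite version of the Mecke formula for point processes.

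For a run of a strategy, let $W_k$ be the sum of $w_k(u)$ over its experiments. This sequence is random and nonincreasing. Under a budget $N$, every run satisfies
$$\sum_kW_kh_k^2\le NQ(h).\tag{3.6}$$

**Lemma 3.4.** *Let $\eta,\delta\in(0,1)$ and $\alpha=\eta(1-\delta)$. Let $0<\Delta\le\alpha/6$, let $d\ge1$ be an integer, and put $\beta=\pi^4/(d\Delta)^2$. Let $H$ be a system with*
$$H(1)>\varepsilon+\beta\|H\|_\infty.$$
*Consider a strategy with finite budget whose runs all satisfy $\sum_kW_kh_k^2\le\sigma^2V$, where $V>0$. There is a finite family $\mathcal G$ of systems with the following properties.*

*(a) Every $G\in\mathcal G$ has $\|G\|_{(\gamma)}\le(1+\beta)\gamma^{-2d}\|H\|_{(\gamma)}$. If $H$ is FIR, the length of $G$ exceeds that of $H$ by at most $2d$.*

*(b) If the strategy is $(\varepsilon,\delta)$-accurate on $\mathcal G$, then*
$$\frac V{1-\eta}+\sqrt{\frac{6V}\alpha}\ \ge\ \log\frac{\alpha^2}{36\,\Delta\,\delta}.\tag{3.7}$$

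*Proof.* *Step 1: the family.* Put $P(z)=\big(d^{-1}\sum_{k<d}z^{-k}\big)^2$ and $F=HP$. Summation by parts gives, for $0<\varrho\le1$ and $|\theta|\le\pi$,
$$|P(\varrho e^{i\theta})|\le\varrho^{-2d}\min\Big\{1,\frac{\pi^2}{d^2\theta^2}\Big\}.\tag{3.8}$$
The sequence $f$ is a convex combination of delays of $h$. Since $W$ is nonincreasing, Jensen's inequality gives $\sum_kW_kf_k^2\le\sigma^2V$.

Choose an integer $K\ge3/\Delta$ that exceeds the budget. Let $\Omega$ consist of the pairs $x=(\omega,\phi)$ with
$$\omega\in\{\pi(j+\tfrac12)/K:0\le j<K\},\qquad\phi\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.$$
Write $\bar x=(\omega,\phi+\pi)$, with phases taken modulo $2\pi$. Define the real system
$$S_x(z)=e^{i\phi}F(ze^{-i\omega})+e^{-i\phi}F(ze^{i\omega}),\qquad s^x_k=2f_k\cos(k\omega+\phi).$$

Call $X\subset\Omega$ *separated* if its frequencies lie in $[\Delta/2,\pi-\Delta/2]$ and any two of its elements have frequencies at least $\Delta$ apart. Let $\mathcal G$ consist of the systems $G_X=\sum_{x\in X}S_x$ with $X$ separated.

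The points $\pm\omega$ arising from such an $X$ are $\Delta$-separated on the circle. The sum of the minima in (3.8), over the corresponding translates, is therefore at most
$$1+\frac{2\pi^2}{(d\Delta)^2}\sum_{j\ge1}(j-\tfrac12)^{-2}=1+\beta.$$
Together with the maximum principle, this proves (a).

*Step 2: an injection into the failure event.* Fix a transcript, including the random seed, so that $\widehat G$ is fixed. Call a separated set $X$ *good* if $\|G_X-\widehat G\|_\infty\le\varepsilon$. Call $x\notin X$ *compatible* with $X$ if $X\cup\{x\}$ is separated. Put
$$\psi_x(E)=\operatorname{Re}\big(e^{-i\phi}E(e^{i\omega})\big).$$
Call $(X,x)$ *marked* if $X$ is good, $x$ is compatible, and $\psi_x(G_X-\widehat G)\ge0$. If the first two conditions hold, then at least one of $(X,x)$ and $(X,\bar x)$ is marked.

Let $(X,x)$ be marked, and let $\zeta=\pi^2\|H\|_\infty/(d\Delta)^2$. By (3.8),
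$$\psi_x(S_x)\ge H(1)-\zeta,\qquad|\psi_x(S_{x'})|\le2\zeta\quad(x'\in X).$$
Since $H(1)-3\zeta>\varepsilon$, the set $X\cup\{x\}$ is not good, and it remains not good after any one element of $X$ is deleted. Thus $x$ is its only element whose deletion leaves a good set. It follows that $(X,x)\mapsto X\cup\{x\}$ maps marked pairs injectively to sets that are not good.

*Step 3: change of measure.* Put $\mu=\alpha/(6\Delta)\ge1$. Give separated sets the prior $\Pi(X)\propto(\mu/|\Omega|)^{|X|}$. Draw $X\sim\Pi$, run the strategy on $G_X$, and independently draw $x$ uniformly from $\Omega$.

The strategy's decision rules do not depend on the plant. So the likelihood ratio of $G_X+S_x$ to $G_X$ is $\exp(Z_x-U_x/2)$, where
$$Z_x=\frac1\sigma\sum_t(s^x*u)_t\,\xi_t,\qquad U_x=\frac1{\sigma^2}\sum_t(s^x*u)_t^2.$$
Here $t$ runs over all samples, and each convolution is taken within the current experiment. Accuracy and Step 2 give
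$$\delta\ge\sum_{X}\ \sum_{x\text{ compatible}}\Pi(X\cup\{x\})\,\Pr\nolimits_{G_X+S_x}\big((X,x)\text{ is marked}\big)=\mu\,\mathbb E\big[\mathbf 1_{\rm marked}\,e^{Z_x-U_x/2}\big].\tag{3.9}$$

*Step 4: bounding the likelihood ratio.* For $k,l<K$, the average of $s^x_ks^x_l$ over $x\in\Omega$ is $2f_k^2\mathbf 1_{k=l}$. Hence, for every transcript, the average of $U_x$ over $x$ is
$$2\sigma^{-2}\sum_kW_kf_k^2\le2V.$$
Markov's inequality, applied conditionally on $X$ and the transcript, gives
$$\Pr\big(X\text{ good},\ U_x\le2V/(1-\eta)\big)\ge\eta(1-\delta)=\alpha.$$

Given $(X,x)$, the variable $Z_x$ is a sum of martingale differences. So $\mathbb EZ_x^2=\mathbb EU_x\le2V$, and $\Pr(|Z_x|>\sqrt{6V/\alpha})\le\alpha/3$.

Subsets of separated sets are separated, so each point of $\Omega$ belongs to $X$ with probability at most $\mu/|\Omega|$. Hence $\mathbb E|X|\le\mu$. Given $X$, the fraction of incompatible $x$ is at most
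$$\frac{(2|X|+1)\Delta}\pi+\frac{|X|+2}K\le(|X|+1)\Delta.$$
Incompatibility therefore has probability at most $(\mu+1)\Delta\le\alpha/3$.

With probability at least $\alpha/3$, then, $X$ is good, $x$ is compatible, $U_x\le2V/(1-\eta)$ and $|Z_x|\le\sqrt{6V/\alpha}$. This event is invariant under $x\mapsto\bar x$, so marked pairs carry at least half of its probability. Substituting in (3.9),
$$\delta\ge\frac{\mu\alpha}6\exp\Big(-\frac V{1-\eta}-\sqrt{\frac{6V}\alpha}\Big),$$
which is (3.7). ∎

**Proof of the lower bound in Theorem 1.2.** Consider an accurate strategy with budget $N$. The plants $\pm M\gamma^Nz^{-N}\in\mathcal B$ give the same law to the data. Hence $M\gamma^N\le\varepsilon$, that is, $N\ge n$.

Suppose $n\ge n_0$, a large absolute constant. Apply Lemma 3.4 to the system $H^\circ$ of Lemma 4.2, with $d=d_0$, $\Delta=40/d_0$ and $\eta=1/2$. Then $\beta<0.1$, so the hypothesis holds and $\mathcal G\subset\mathcal B$. By (3.6) we may take $V=NQ(h^\circ)/\sigma^2$. Inequality (3.7) gives
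$$3V\ge\log(n/\delta)-C\ge\tfrac12\log(n/\delta).$$
Since $Q(h^\circ)\le C\varepsilon^2n^{-1-\nu}$, this is the second term of the bound.

For $n<n_0$, compare the constant plants $\pm2\varepsilon$. Because $|u_t|\le1$, the relative entropy between their transcript laws is at most $8\varepsilon^2N/\sigma^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-8\varepsilon^2N/\sigma^2)$. Hence
$$N\ge\frac{\sigma^2}{8\varepsilon^2}\log\frac1{4\delta},$$
which suffices for bounded $n$ and $\delta\le1/8$. ∎

**Proof of the lower bound in (1.1).** Fix $\eta\in(0,1)$. Let $d=\lceil n/\log n\rceil$ and $\Delta=(\log n)/d$, so that $\beta\to0$ and $\log(1/\Delta)\sim\log n$.

Take $H$ from Lemma 4.3(b) and set $H^\eta=(1-\eta)H+\eta H^\circ$. Lemmas 4.2 and 4.3 give
$$H^\eta(1)=(1+\eta/5)\varepsilon,\qquad\|H^\eta\|_\infty=O(\varepsilon),$$
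$$\gamma^{-2d}\|H^\eta\|_{(\gamma)}\le(1-0.15\eta+o(1))M,\qquad Q(h^\eta)\le(1+C\eta+o(1))^2J.$$
For large $n$, Lemma 3.4 applies to $H^\eta$, with $\mathcal G\subset\mathcal B$ and $V=NQ(h^\eta)/\sigma^2$. It gives $V\ge(1-\eta-o(1))\log n$. Therefore
$$\liminf\frac{N^\star J}{\sigma^2\log n}\ge\frac{1-\eta}{(1+C\eta)^2}.$$
Let $\eta\to0$. ∎

Formula (1.2) now follows from Lemma 4.3(c) and Appendix A.

**Proof of the lower bound in Theorem 1.4.** Every admissible $u\in\mathbb R^T$ satisfies
$$\sum_{k<r}\frac{w_k(u)}{(w_k^*)^2}\le D.\tag{3.10}$$
For $p\le2$ this holds because $w_k(u)\le1=w_k^*$. For $p>2$ the profiles form a convex set, and (3.10) is the first-order optimality condition at $w^*$.

Fix $\eta\in(0,1/2)$ and $\delta\in(0,1)$. Put
$$V=(1-2\eta)\log r,\qquad a=\sigma\sqrt{DV/m},\qquad d=\lceil r/\log r\rceil,\qquad\Delta=(\log r)/d.$$
Let $h_k=a/(Dw_k^*)$ for $k<r-2d$, and $h_k=0$ otherwise. By (3.5), $H(1)=\|H\|_\infty\ge(1-4d/r)a$. By (3.10), every run has $\sum_kW_kh_k^2\le ma^2/D=\sigma^2V$.

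For large $r$, Lemma 3.4 applies with $\varepsilon=(1-\eta)a$, and its family consists of filters of length at most $r$. But (3.7) fails. So on some such filter the error exceeds $(1-\eta)a$ with probability greater than $\delta$, and $\mathcal R\ge\delta(1-\eta)a$. Let $\eta\to0$ and $\delta\to1$. ∎

## 4 Truncation Analysis for Stable Systems

This section proves the deterministic facts used above. The first avoids the factor $1/(1-\gamma)$ that arises when the tail of the impulse response is summed term by term.

**Lemma 4.1 (Babenko [1]).** *For $G\in\mathcal B$ and $r\ge1$,*
$$\Big\|G-\sum_{k<r}\big(1-\gamma^{2(r-k)}\big)g_kz^{-k}\Big\|_\infty\le M\gamma^r.$$

*Proof.* At $z=e^{i\theta}$, the difference equals
$$\gamma^r\sum_{k\ge0}\gamma^{|k-r|}(g_k\gamma^{-k})e^{-ik\theta}.$$
The sum is the convolution of the boundary function of $G(\gamma z)$ with a modulated Poisson kernel, which has $L^1$-norm one. ∎

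**Lemma 4.2.** *Let $n\ge12$, $d_0=\lfloor(n-1)/6\rfloor$ and $H^\circ=(1.2\,\varepsilon/d_0)\sum_{k<d_0}z^{-k}$. Then $H^\circ(1)=\|H^\circ\|_\infty=1.2\,\varepsilon$, and*
$$\gamma^{-2d_0}\|H^\circ\|_{(\gamma)}\le0.85M,\qquad c\,\varepsilon^2n^{-1-\nu}\le J\le Q(h^\circ)\le C\varepsilon^2n^{-1-\nu}.$$
*Moreover, if $H\in\mathcal B$ and $H(1)\ge(1-\eta)\varepsilon$ with $0\le\eta\le1/5$, then $\sqrt{Q(h)}\ge(1-C\eta)\sqrt J$.*

*Proof.* Since $\gamma^{-(n-1)}<M/\varepsilon$, we have
$$\gamma^{-2d_0}\|H^\circ\|_{(\gamma)}\le1.2\,\varepsilon\gamma^{-3d_0}\le1.2\sqrt{M\varepsilon}\le0.85M.$$
Thus $H^\circ$ is feasible for $J$, and (3.1) gives $Q(h^\circ)\le1.44\,\varepsilon^2d_0^{-1-\nu}$.

If $H$ is feasible for $J$, then Lemma 4.1 with $r=2n$ gives $\sum_{k<2n}|h_k|\ge\varepsilon/2$. Cauchy–Schwarz and (3.2) give the lower bound on $J$.

For the last claim, $(1-5\eta)H+5\eta H^\circ$ is feasible. Hence $\sqrt J\le\sqrt{Q(h)}+5\eta\sqrt{Q(h^\circ)}$. ∎

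Define the FIR analogue of $J$ by
$$q(r):=\min\{Q(h):h=h_{<r},\ H(1)=1\}.$$
By (3.1), $q(r)\le r^{-1-\nu}$.

**Lemma 4.3.** *Let $n\to\infty$, with $M/\varepsilon$ either bounded or tending to infinity. Let $\eta\to0$, $\ell=n(\eta\varepsilon)$ and $d=\lceil n/\log n\rceil$.*

*(a) If $H\in\mathcal B$ and $H(1)\ge(1-o(1))\varepsilon$, then $Q(h_{<\ell})\ge(1-o(1))J$.*

*(b) There is a system $H$ with*
$$H(1)=\varepsilon,\quad\|H\|_\infty=O(\varepsilon),\quad Q(h)\le(1+o(1))J,\quad\gamma^{-2d}\|H\|_{(\gamma)}\le(1+o(1))M.$$

*(c) If $M/\varepsilon\to\infty$, then $J\sim\varepsilon^2q(r)$ for some integers $r\sim n$.*

*Proof.* Write $\Lambda=\log(M/\varepsilon)$.

*Case 1: $\Lambda$ is bounded.* Then $\log(1/\gamma)=O(1/n)$, so $\gamma^{-2d}\to1$. A minimizer for $J$ has $H(1)=\varepsilon$ by scaling, and it satisfies (b).

For (a), let $\tilde h_k=(1-k/\ell)_+h_k$. This averages rotations of $H$ against the Fejér kernel, so $\tilde H\in\mathcal B$. Cauchy's estimate gives $|H'|\le M/(1-\gamma)$ on the unit circle. The kernel has mass at most $C/(\ell t)$ outside $[-t,t]$. Consequently,
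$$|\tilde H(1)-H(1)|\le\frac{Mt}{1-\gamma}+\frac{CM}{\ell t}.$$
Take $t=\sqrt{(1-\gamma)/\ell}$. Since $\gamma^\ell\le\eta\to0$ and $\gamma\to1$, we have $\ell(1-\gamma)\to\infty$. So the difference is $o(M)=o(\varepsilon)$. Lemma 4.2 gives $Q(h_{<\ell})\ge Q(\tilde h)\ge(1-o(1))J$.

*Case 2: $\Lambda\to\infty$.* Put $d'=\lceil n/\sqrt\Lambda\rceil$ and $r=n-1-2d-d'$. Then $r\sim n$ and $\gamma^{d'}\le e^{-\sqrt\Lambda}\to0$.

Let $h^*$ be $\varepsilon$ times a minimizer for $q(r)$. By (3.2), $\|h^*\|_1\le\sqrt2\,\varepsilon$. Hence
$$\gamma^{-2d}\|H^*\|_{(\gamma)}\le\sqrt2\,\varepsilon\gamma^{-r-2d}\le\sqrt2\,M\gamma^{d'}=o(M).$$
In particular, $J\le\varepsilon^2q(r)$ for large $n$.

We claim that every $H$ as in (a) satisfies
$$Q(h_{<\ell})\ge(1-o(1))\,\varepsilon^2q(r).\tag{4.1}$$
We may assume $Q(h_{<\ell})\le\varepsilon^2q(r)$. Put $\ell'=\min(\ell,n+d')$. Then $M\gamma^{\ell'}=o(\varepsilon)$ and $0\le\ell'-r=o(n)$. Lemma 4.1 supplies weights $\lambda_k\in[0,1]$ with
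$$\sum_{k<\ell'}\lambda_kh_k\ge(1-o(1))\varepsilon.$$
By (3.2), the terms with $r\le k<\ell'$ contribute at most
$$\sqrt{2(\ell'-r)(\ell')^\nu Q(h_{<\ell})}=o(\varepsilon).$$
Thus $(\lambda_kh_k)_{k<r}$ sums to at least $(1-o(1))\varepsilon$, and it is dominated coordinatewise in modulus by $h_{<\ell}$. This proves (4.1), and hence (a).

Applying (4.1) to a minimizer for $J$ proves (c). The system $H^*$ then satisfies (b). ∎

## 5 Conclusion

We have determined the time needed for $\mathcal H_\infty$ identification on $\mathcal B$ up to absolute constants, and to leading order when the memory is long and noise dominates. In that regime the best open-loop design is as good, in the worst case, as any feedback strategy. Several questions lie outside these results.

**Few experiments and high confidence.** We do not give the exact constant when $N^\star=O(n)$, when $\delta$ is polynomially small in $n$, or, in Theorem 1.4, when $p>2$ and $m$ is bounded.

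**Unknown decay.** Our designs use $M$ and $\gamma$. It would be useful to know the cost of learning them during the experiment.

**Process noise.** Noise entering with the input carries information about the plant through the output covariance. Lemma 3.4 would need to account for this.

## Appendix A. Evaluation of $\kappa_p$

We show that $q(r)\sim1/(\kappa_pr^{1+\nu})$. For $p\le2$ and $p=\infty$, the explicit forms of $Q$ and Cauchy–Schwarz give $q(r)=r^{-1-\nu}$. So $\kappa_p=1$ in these cases.

Let $2<p<\infty$ and $s=p/(p-2)$, so that $1/s=1-\nu$. Put
$$I_j=\int_0^Y(1+y^s)^{-j}\,dy,\qquad j=1,2,$$
where $Y>0$ solves $(1+Y^s)I_2=(1+\nu)I_1$. A solution exists because $(1+Y^s)I_2/I_1$ tends to $1$ as $Y\to0$ and to infinity as $Y\to\infty$. We prove that any solution gives
$$\kappa_p=\frac{s^{1/s}\,I_1^{2+\nu}}{Y^s\,I_2^{1+\nu}}.\tag{A.1}$$

Define $y$ on $[0,1]$ by $y(0)=0$ and $y'=I_2(1+y^s)^2$, so that $y(1)=Y$. Extend it by $y=Y$ on $[1,\infty)$. Put
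$$a=1+y^s,\qquad\mu=\int_0^1a=\frac{I_1}{I_2},\qquad\tau=\frac{\mu}{Y^s},\qquad\Phi(x)=\int_0^xy^s.$$
In this notation (A.1) reads $\kappa_p=s^{1/s}I_2\tau\mu^{1+\nu}$.

Integrating the derivative of $y/(1+y^s)$ gives $Y/(1+Y^s)=s(I_2-\nu I_1)$. The equation for $Y$ gives $I_2-\nu I_1=(\tau-1)Y^sI_2$. Hence $\tau>1$ and
$$\frac1{a(1)}=sI_2(\tau-1)Y^{s-1},\qquad\Phi(\tau)=\mu-1+(\tau-1)Y^s=\frac\mu s.\tag{A.2}$$

*Upper bound on $q(r)$.* By duality of $\ell_{p/2}$ and $\ell_s$,
$$Q(h)=\sup_T\frac1T\Big(\sum_{j=1}^T\Big(\sum_{k<j}h_k^2\Big)^s\Big)^{1/s}.$$
Take $h_k=a(k/r)$ for $k<r$, and zero otherwise. Then $\sum_kh_k=r\mu+O(1)$, and $\sum_{k<t}h_k^2=r\,y(t/r)/I_2+O(1)$ uniformly in $t>0$. By Minkowski's inequality,
$$Q(h)\le\frac{r^{1/s}}{I_2}\sup_{x>0}\frac{\Phi(x)^{1/s}}x+O(1).$$

The derivative of the last ratio has the sign of $xy(x)^s-s\Phi(x)$. On $(0,1]$ this is positive, because convexity of $y$ gives $\Phi(x)\le xy(x)^s/(s+1)$. On $[1,\infty)$ it is affine and decreasing, and it vanishes at $\tau$ by (A.2). So the supremum is attained at $\tau$. Normalizing $h$ gives
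$$q(r)\le(1+o(1))\frac{(\mu/s)^{1/s}}{I_2\tau\mu^2\,r^{1+\nu}}=\frac{1+o(1)}{\kappa_pr^{1+\nu}}.$$

*Lower bound on $q(r)$.* Take $T=\lfloor\tau r\rfloor$ and $u_t^2\propto y(\tau-t/r)^{s-1}$, with $\|u\|_p=1$. On $[0,1]$ we have $(1/a)'=-sI_2y^{s-1}$. With (A.2), this gives
$$\int_x^\tau y^{s-1}=\frac1{sI_2\,a(x)},\qquad0\le x\le1.$$
Since $(s-1)p/2=s$, Riemann sums show that, uniformly for $k<r$,
$$w_k(u)=(1+o(1))\frac{r^{1-\nu}}{\Phi(\tau)^\nu\,sI_2\,a(k/r)}.$$
By Cauchy–Schwarz,
$$\frac1{q(r)}\le T\sum_{k<r}\frac1{w_k(u)}=(1+o(1))\,\tau(\mu/s)^\nu sI_2\,\mu\,r^{1+\nu}=(\kappa_p+o(1))\,r^{1+\nu}.\qquad∎$$
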